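# Generating Variates Via Quadrature Patchwork: Sharp Evaluation Counts for Unnormalized Densities

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Generating Variates Via Quadrature Patchwork.** A density is given as a black box, and its normalizing constant is known only within fixed factors. We determine the least total variation error of any sampler that evaluates the density $n$ times, and the least probability that an exact sampler needs more than $n$ evaluations. The dimension $d$ is fixed and only evaluations are counted. Both quantities equal $\exp(-(\alpha+o(1))\,n\log n)$. Here $\alpha=1$ for unimodal densities on an interval, $\alpha=2$ for log-concave densities on the line, and $\alpha=2/d$ for smooth strongly log-concave densities, all with known mode. For balls of the Sobolev space $W^s_r$ on a cube, with integer $s>d/r$, we obtain $\alpha=s/d$. For a beta density times an unknown factor that is bounded and analytic in the Bernstein ellipse with parameter $\rho$, both quantities equal $\rho^{-n^2+O(n\log n)}$. Adaptive rejection attains the optimal exponent in the first three cases, but only $s/d-1/r$ and $n^2/2$ in the last two. There the optimum is attained by a new algorithm which discards no proposal.

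*AMS Subject Classification:* 65C10, 65C05, 65D32, 68Q17.

*Keywords and Phrases:* Random variate generation, patchwork rejection, quadrature, query complexity.

**Erzeugung von Zufallszahlen mittels Quadratur–Patchwork.** Für fünf Klassen nicht normierter Dichten in fester Dimension bestimmen wir die logarithmische Asymptotik des kleinsten Fehlers, der mit $n$ Auswertungen der Dichte erreichbar ist. Dieselbe Asymptotik gilt für die kleinste Wahrscheinlichkeit, dass ein exaktes Verfahren mehr als $n$ Auswertungen benötigt. Für analytische Dichten und für Sobolev–Klassen mit endlichem Integrationsexponenten übertrifft ein neues Verfahren in diesem Sinn jede adaptive Verwerfungsmethode.

## 1 Introduction

Acceptance–rejection needs a density only up to a constant factor. In return it throws away the area between the hat and the curve. The patchwork technique of Minh [15], applied to the beta distribution by Zechner & Stadlober [18], recovers most of this area: a point above the curve is reflected and given a second chance, still without use of the normalizing constant. This raises the question of how much any device of this kind can gain. Can rejection be removed altogether? If not, is anything essentially better than improving the hat?

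When the normalizing constant is available, rejection can often be removed. The acceptance–complement method of Kronmal & Peterson [14] has no loop, and Devroye [9] showed that it covers all normalized log-concave densities on the line with known mode. Greaves [12] replaced the reciprocal of the constant by a bounded unbiased estimator, taken from special integral identities, and obtained loop-free gamma and beta generators.

For unnormalized black boxes much less is known. The lower bounds of Chewi et al. [5], [6] for log-concave sampling concern fixed accuracy, and the accuracy-dependent bounds of Chen et al. [4] concern noisy oracles. Achddou et al. [1] bound the number of rejections within the family of adaptive rejection methods, which goes back to Gilks & Wild [11]. Closest to our problem are Holzmüller & Bach [13]. For smooth densities they spend half of $n$ evaluations on a hat and half on trials, which gives half of the exponent found below. To our knowledge, no matching lower bound for large $n$ was available for any of the classes treated here.

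We answer both questions for five classes of densities. Rejection cannot be removed, in the sense that no exact sampler has a bounded number of evaluations. For example, accuracy $\varepsilon$ for smooth strongly log-concave densities in fixed dimension $d$ takes
$$\Big(\frac d2+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
evaluations, with or without derivatives. On the other hand, reusing the rejected area can beat every choice of hats. A rejection method is limited by the product of the errors with which $0,1,\dots,n$ values *enclose* the density. Our algorithm QP is governed by the product of the errors with which they *integrate* it. For analytic densities Gaussian quadrature converges twice as fast as interpolation, so QP squares the tail probability of the best rejection method, to leading order in the exponent.

The model and the main theorem are stated in Section 2. Section 3 develops the sampling method, and Section 4 contains the formal algorithm and its analysis. Rejection methods are analysed in Section 5, and lower bounds for all samplers follow in Section 6. Two lemmas are proved in the appendix.

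## 2 The Sampling Problem

### 2.1 General Setting

Let $w$ be a known measure on $\Omega\subset\mathbb R^d$, and let $\mathcal F$ be a known class of nonnegative functions. We write $\nu f=\int f\,d\nu$. For $f\in\mathcal F$ the target distribution is
$$\pi_f(dx)=f(x)\,w(dx)/Z,\qquad Z=wf.$$

A *sampler* consists of a random seed and measurable rules. Given the seed and the values of $f$ seen so far, the rules either name the next point at which $f$ is evaluated or deliver a point $X\in\Omega$. Let $M$ be the number of evaluations, set-up included. All other computation is free. A sampler is *exact* if, for every $f\in\mathcal F$, it stops almost surely and $X\sim\pi_f$. Define
$$\varepsilon_n=\inf_{M\le n}\ \sup_{f\in\mathcal F}\ \sup_E\,|P(X\in E)-\pi_f(E)|,\qquad
\tau_n=\inf_{\rm exact}\ \sup_{f\in\mathcal F}\ P(M>n).$$

A *rejection method* is an exact sampler which works in rounds. A round is either a set-up evaluation or a trial. For a trial, the method chooses a squeeze $L\ge0$ and an integrable hat $h$ such that $L\le g\le h$ for every $g\in\mathcal F$ consistent with the values seen so far. It generates $(X,Y)$ uniformly under $h$, with respect to $w(dx)\,dy$. If $Y\le L(X)$, it delivers $X$. Otherwise it evaluates $f(X)$ and delivers $X$ if $Y\le f(X)$.

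Let $\tau_n^R$ be defined like $\tau_n$, with the infimum restricted to rejection methods. Cutting off an exact sampler after $n$ evaluations shows that
$$\varepsilon_n\le\tau_n\le\tau_n^R. \tag{1}$$

### 2.2 Five Classes of Densities

Fix $0<z<1$. In the first four classes $w$ is Lebesgue measure.

**Class $\mathcal U$.** The function $f$ is unimodal on $[-1,1]$, with maximum $f(0)=1$ and $Z\ge z$.

**Class $\mathcal L$.** The function $f$ is log-concave on $\mathbb R$, with maximum $f(0)=1$ and $1\le Z\le4$. After a shift and a rough change of scale, this includes the rescaled beta densities of [18].

**Class $\mathcal S$.** Here $f=e^{-V}$ on $\mathbb R^d$, where $V\in C^2$, $V(0)=0$, $\nabla V(0)=0$, and all eigenvalues of $\nabla^2V$ lie in $[1,\kappa]$. The number $\kappa>1$ is fixed.

**Class $\mathcal W$.** The function $f$ is continuous on $[0,1]^d$, $0\le f\le1$, $Z\ge z$, and its weak derivatives of order $s$ have $L_r$ norm at most $B$. Here $B>0$, $1\le r\le\infty$, and $s>d/r$ is an integer.

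**Class $\mathcal A$.** Let $E_\rho$, $\rho>1$, be the open ellipse with foci $\pm1$ and sum of semi-axes $\rho$. The function $f$ is analytic with $|f|\le1$ in $E_\rho$, $f\ge0$ on $\Omega=[-1,1]$, and $Z\ge z$. The measure $w$ is a probability measure such that, for some $b,c>0$,
$$w(J)\ge c\,|J|^b\quad\text{for all intervals }J\subset[-1,1]. \tag{2}$$
Every beta$(p,q)$ distribution, moved to $[-1,1]$, satisfies (2) with $b=\max(p,q,1)$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on the class.

Table 1: Exponents for all samplers ($\alpha$) and for rejection methods ($\alpha_R$).

| | $\mathcal U$ | $\mathcal L$ | $\mathcal S$ | $\mathcal W$ |
|---|---|---|---|---|
| $\alpha$ | $1$ | $2$ | $2/d$ | $s/d$ |
| $\alpha_R$ | $1$ | $2$ | $2/d$ | $s/d-1/r$ |

**Theorem 1** *Let $n\to\infty$.*

*(i) For $\mathcal U,\mathcal L,\mathcal S,\mathcal W$, with the exponents of Table 1,*
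$$-\alpha n\log n-O(n)\le\log\varepsilon_n\le\log\tau_n\le-\alpha n\log n+O(n\log\log n).$$
*For $\mathcal S$ and $\mathcal W$ the last error term may be replaced by $O(n)$. For all four classes,*
$$\log\tau_n^R=-\alpha_R\,n\log n+O(n\log\log n).$$

*(ii) For $\mathcal A$, both $\log\varepsilon_n$ and $\log\tau_n$ equal $-n^2\log\rho+O(n\log n)$, whereas*
$$\log\tau_n^R=-\tfrac12n^2\log\rho+O(n\log n).$$

By inversion, the least number of evaluations that gives accuracy $\varepsilon\to0$ is asymptotic to
$$\frac{\log(1/\varepsilon)}{\alpha\log\log(1/\varepsilon)}\ \text{ in case (i)},\qquad
\sqrt{\frac{\log(1/\varepsilon)}{\log\rho}}\ \text{ in case (ii)}.$$
The same budget is needed, and suffices, for an exact sampler to finish with probability $1-\varepsilon$. A rejection method needs $\sqrt2$ times this budget on $\mathcal A$. On $\mathcal W$ it needs $\alpha/\alpha_R$ times the budget, and this factor can be arbitrarily large.

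### 2.3 Approximation and Quadrature

We use three standard facts.

(F1) Let $f\in\mathcal W$, and let $\Delta\subset[0,1]^d$ be a closed cube of volume $|\Delta|$. Interpolation by polynomials of degree $<s$, at a fixed unisolvent set scaled to $\Delta$, has uniform error at most $C|\Delta|^{s/d-1/r}|f|_\Delta$. Here $|f|_\Delta$ is the $L_r(\Delta)$ norm of the derivatives of order $s$ [7, Section 3.1].

(F2) Let $f$ be analytic with $|f|\le1$ in $E_\rho$. The coefficient of the Chebyshev polynomial $T_l$ in its expansion has modulus at most $2\rho^{-l}$. Its Chebyshev interpolant of degree $k$ has uniform error at most $4\rho^{-k}/(\rho-1)$ on $[-1,1]$ [17, Chapter 8].

(F3) Let $P$ be a polynomial of degree at most $k$ with $\max_{[-1,1]}|P|=1$. Then $|P|\le\rho^k$ in $E_\rho$ (Bernstein) and $|P'|\le k^2$ on $[-1,1]$ (Markov). Thus $|P|\ge\frac12$ on an interval of length $1/(2(k+1)^2)$, and (2) gives
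$$w|P|\ge c\,(k+1)^{-2b}. \tag{3}$$

Call $e_1,e_2,\dots$ *quadrature bounds* for $\mathcal F$ if, for every $k\ge1$ and **every** probability measure $\nu$ on $\Omega$, there is a probability measure $Q$ with at most $k$ atoms such that
$$\sup_{f\in\mathcal F}|\nu f-Qf|<e_k. \tag{4}$$
We put $e_0=1$. The following lemma is proved in the appendix.

**Lemma 1** *The numbers $e_k=C(k+1)^{-s/d}$ are quadrature bounds for $\mathcal W$, and the numbers $e_k=C\rho^{-2k}$ are quadrature bounds for $\mathcal A$.*

## 3 Sampling Method

In this section $\Omega$ is compact and $w$ is a probability measure. The class $\mathcal F$ consists of continuous functions with $0\le f\le1$ and $Z\ge z$, and it is totally bounded in the uniform norm $\|\cdot\|$. This covers $\mathcal W$ and $\mathcal A$. For a number $K\ge1$, specified in (8), put
$$\lambda=2/z,\qquad \eta=1/(10K\lambda^2). \tag{5}$$

### 3.1 Using the Area above the Curve

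The set-up uses $m$ evaluations to select, from a fixed finite subset of $\mathcal F$, a function $f_0$ with $\|f-f_0\|\le\eta$.

Such an $m$ exists for every $\eta>0$. Take a finite $\eta/3$-net in $\mathcal F$. For each pair of its members, evaluate $f$ at a point where the two differ most, and let $f_0$ be the member with the smallest maximal deviation from these values. Then $f_0$ is within $2\eta/3$ of the member nearest to $f$, hence within $\eta$ of $f$. For $\mathcal A$, (F2) shows that $m=O(\log(1/\eta))$ suffices: interpolate to accuracy $\eta/3$ and take the member of the net nearest to the interpolant.

The squeeze $L=\max(f_0-\eta,0)$ satisfies $0\le f-L\le2\eta$ and $wL>0$. Suppose that we can generate a random variable $R$ with
$$0\le R\le\lambda,\qquad ER=1/Z. \tag{6}$$
Generate an independent $X\sim w$ and deliver it with probability $R\,(f(X)-L(X))$, which is at most $2\eta\lambda<1$. Otherwise deliver a variate with $w$-density $L/wL$. The result has $w$-density
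$$\frac{f-L}{Z}+\Big(1-\frac{Z-wL}{Z}\Big)\frac{L}{wL}=\frac fZ. \tag{7}$$

Thus all the area that would have been rejected is used to fill the region of immediate acceptance. This step is the acceptance–complement method [14] with the random threshold of Greaves [12]. The new task is to obtain $R$ from few values of $f$.

### 3.2 Expansion of $1/Z$

Put $u=f-f_0$, $Z_0=wf_0$ and $G(y)=1/(Z_0+y)$. Then $1/Z=G(wu)$, and
$$|G^{(l)}(y)|\le l!\,\lambda^{l+1}\qquad\text{for }|y|\le\eta.$$

Split an integer $N$ into positive parts, $N=a_1+\dots+a_I$. Let $b_i=a_1+\dots+a_i$ and $k_i=N-b_i$, with $b_0=0$. Choose $K\ge1$ such that
$$\frac{l!}{a_1!\cdots a_{i-1}!\,j!}\le K^l\qquad\text{whenever } l=b_{i-1}+j,\quad 0\le j\le a_i. \tag{8}$$

Let $t_1,\dots,t_I$ be independent, with $t_i\sim{\rm beta}(1,a_i)$. Starting from $\nu_0=w$, define random measures as follows. For $i<I$, let $Q_i$ be a rule with at most $k_i$ atoms which satisfies (4) for $\nu_{i-1}$. Let $Q_I=0$. Put
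$$\nu_i=(1-t_i)\,Q_i+t_i\,\nu_{i-1},\qquad D_i=\nu_{i-1}u-Q_iu.$$

For $i<I$, the mixture $\nu_i$ is again a probability measure, so it has quadrature rules of its own. None of these measures depends on $f$, and constructing them costs no evaluation.

The rules can be chosen measurably. Suppose that $Q_1,\dots,Q_{i-1}$ come from finite lists. Then $\nu_{i-1}$ lies in the convex hull of finitely many probability measures, which is compact in total variation. Since (4) is strict, a finite list of rules $Q_i$ serves the whole hull.

With $b=b_{i-1}$ and $a=a_i$, Taylor's formula with integral remainder reads
$$G^{(b)}(\nu_{i-1}u)=\sum_{j=0}^{a-1}\frac{D_i^j}{j!}\,G^{(b+j)}(Q_iu)+\frac{D_i^a}{a!}\,E_{t_i}\,G^{(b+a)}(\nu_iu).$$
The last factor has the same form as the left side. Applying the formula for $i=1,\dots,I$ in turn gives
$$\frac1Z=\sum_{l=0}^{N-1}ES_l+\Theta(u), \tag{9}$$
where, for $l=b_{i-1}+j$ with $0\le j<a_i$,
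$$S_l=\frac{D_1^{a_1}\cdots D_{i-1}^{a_{i-1}}D_i^j}{a_1!\cdots a_{i-1}!\,j!}\,G^{(l)}(Q_iu),\qquad
\Theta(u)=E\Big[\frac{D_1^{a_1}\cdots D_I^{a_I}}{a_1!\cdots a_I!}\,G^{(N)}(\nu_Iu)\Big].$$

Both $f$ and $f_0$ lie in $\mathcal F$, so $|D_i|\le2e_{k_i}$ for $i<I$. Also $|D_I|\le\eta\le2e_0$. By (8),
$$|\Theta(u)|\le\beta:=\lambda\,(2K\lambda)^N\prod_{i=1}^I e_{k_i}^{\,a_i}. \tag{10}$$

### 3.3 Estimating the Terms

Computing all terms of (9) would take far more than $N$ evaluations. However, each single term has an unbiased estimate that takes at most $N-1$, and one randomly selected term will be enough.

**The terms $S_l$.** A factor $D_i$ is estimated with one evaluation. Toss a fair coin, and return either $2u(Y)$ with $Y\sim\nu_{i-1}$, or $-2u(Y)$ with $Y\sim Q_i$. For $i=I$ the second alternative returns $0$.

For $l\ge1$, form $\hat S_l$ by replacing the $l$ factors $D$ in $S_l$ with such estimates, independent given the $t_i$, and by computing $Q_iu$ exactly. Then $E\hat S_l=ES_l$, and the number of evaluations is at most
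$$l+k_i\le b_i-1+k_i=N-1. \tag{11}$$
For $l=0$ put $\hat S_0=G(Q_1u)-1/Z_0$, which also obeys (11). By (8),
$$|\hat S_l|\le p_l,\qquad p_0=\lambda^2\eta,\qquad p_l=\lambda\,(2K\lambda\eta)^l\quad(l\ge1).$$
Since $\lambda\ge2$, (5) gives $\sum_lp_l\le\frac1{10}+\frac29<\frac12$.

**The remainder.** Once $f_0$ is selected, $\Theta$ is a known Lipschitz functional on $\{\|u\|\le\eta\}$. By Section 3.1, further evaluations determine $u$ to any prescribed accuracy. They therefore enclose $\Theta(u)$ in intervals whose lengths tend to zero. For a uniform deviate $U$, the comparison of $\beta(2U-1)$ with $\Theta(u)$ is thus decided almost surely after finitely many evaluations, as in the series method [8].

## 4 Algorithm QP

**Algorithm QP** (**Q**uadrature **P**atchwork; requires $\beta\le\frac12$)

*Initialization:* Find $f_0$ with $m$ evaluations. Set $Z_0=wf_0$ and $L=\max(f_0-\eta,0)$.

*Generation:*

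1. **Case distinction.** With probability $p_l$, $0\le l<N$, go to 2 with this $l$. With probability $\beta$ go to 3. Otherwise set $R=1/Z_0$ and go to 4.
2. **One term.** Generate the $t_i$ and $\hat S_l$. Set $R=1/Z_0+\hat S_l/p_l$ and go to 4.
3. **Remainder.** Generate $U\sim U(0,1)$. If $\beta(2U-1)<\Theta(u)$, set $R=1/Z_0+1$. Otherwise set $R=1/Z_0-1$.
4. **Delivery.** Generate $X\sim w$ and a new $U\sim U(0,1)$. If $U\le R\,(f(X)-L(X))$, deliver $X$. Otherwise deliver a variate with $w$-density $L/wL$.

**Theorem 2** *Let $\mathcal F$ satisfy the assumptions of Section 3, and let the number $\beta$ of (10) be at most $\frac12$. Then algorithm QP is exact, and $P(M>m+N)\le\beta$ for every $f\in\mathcal F$.*

*Proof.* In every case $|R-1/Z_0|\le1$. Since $1\le1/Z_0\le1/z$, we have $0\le R\le\lambda$. The sign chosen in Step 3 has mean $\Theta(u)/\beta$, so (9) gives $ER=1/Z$. Thus (6) holds, and (7) proves exactness. Unless Step 3 is entered, (11) gives $M\le m+(N-1)+1$. ∎

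**Application to $\mathcal A$.** Take all $a_i=1$ and $K=N$. For $N\le n$ the set-up needs $m\le C\log n$ evaluations, so we may take $N=n-\lceil C\log n\rceil$. Lemma 1 and (10) give, for large $n$,
$$\tau_n\le\beta\le(CN)^N\prod_{k=0}^{N-1}\rho^{-2k}=\rho^{-n^2+O(n\log n)}. \tag{12}$$

**Application to $\mathcal W$.** Take $k_i=\lfloor N/2^i\rfloor$, up to the first index $I$ with $k_I=0$. We claim that (8) holds with $K=4$.

The multinomial theorem with weights $2^{-1},2^{-2},\dots$ bounds the left side of (8) by $2^{\Sigma}$, where
$$\Sigma=a_1+2a_2+\dots+(i-1)a_{i-1}+ij.$$
This is the sum of the first $l$ terms of the nondecreasing sequence in which each label $i$ occurs $a_i$ times. The mean of the whole sequence is $(k_0+\dots+k_{I-1})/N\le2$. Hence $\Sigma\le2l$, as claimed.

Now $\eta$ and $m$ are constants, and we take $N=n-m$. Each of the $a_i$ integers $k\in(k_i,k_{i-1}]$ satisfies $k<2(k_i+1)$, so $e_{k_i}\le Ck^{-s/d}$ by Lemma 1. Therefore, for large $n$,
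$$\tau_n\le\beta\le C^N(N!)^{-s/d}=\exp\Big(-\frac sd\,n\log n+O(n)\Big). \tag{13}$$

**Application to $\mathcal S$.** Substitute $x_i=-\cot(\pi y_i)$, $y\in(0,1)^d$. The density of $y$ is proportional to $e^{-V(x)}\prod_i(1+x_i^2)$. We have
$$|x|^2/2\le V(x)\le\kappa|x|^2/2,\qquad|\nabla V(x)|\le\kappa|x|.$$
So the new density and its $y$-derivatives up to order two are bounded by a fixed polynomial in $x$ times $e^{-|x|^2/2}$, and its integral is bounded below. Extend it by zero to the boundary and multiply it by a fixed small constant. It then lies in a class $\mathcal W$ with $s=2$ and $r=\infty$. Hence (13) holds for $\mathcal S$ with exponent $2/d$.

## 5 Characteristics of Rejection Methods

### 5.1 One Fixed Hat

Suppose that at most $m$ set-up evaluations give a valid hat with
$$w(h-f)\le Cm^{-\alpha_R}(\log m)^C. \tag{14}$$
Run independent trials with this hat. The event $M>n$ requires the first $n-m$ trials to be rejected. Since $Z$ is bounded below, the choice $m=\lceil n/\log n\rceil$ yields
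$$\log\tau_n^R\le-\alpha_R\,n\log n+O(n\log\log n). \tag{15}$$

For $\mathcal U$, a staircase hat on an equidistant grid containing $0$ satisfies (14). For $\mathcal W$, interpolate on a grid of equal cubes and add the error bound (F1). The class $\mathcal S$ reduces to $\mathcal W$ by the substitution of Section 4.

For $\mathcal L$ it suffices, by symmetry, to treat $x\ge0$. We use the bound $f(x)\le e^{1-x/Z}\le e^{1-x/4}$ for log-concave functions with maximum $f(0)=1$; see [8], or [9, (8)].

Let $J$ be a large integer. Bisection, with $O(\log J)$ evaluations, finds $y=O(\log J)$ such that
$$f(y)\ge J^{-3}>f(y+J^{-3}).$$
Use the hat $1$ on $[y,y+J^{-3}]$ and the hat $\min(J^{-3},e^{1-x/4})$ beyond. These parts have area $O(J^{-3}\log J)$.

If $y>0$, then $V=-\log f$ is convex and nondecreasing on $[0,y]$, with values in $[0,3\log J]$. Consider the blocks
$$[y-2t,\;y-t],\qquad t=2^{-j}y,\quad 1\le j\le\lceil3\log_2J\rceil.$$
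Divide each block into $J$ equal cells. The chord slopes of $V$ on these cells satisfy $0\le s_1\le\dots\le s_J\le3(\log J)/t$. Put $s_0=0$.

On cell $i$, the graph of $V$ lies between the lines of slopes $s_{i-1}$ and $s_i$ through its left end point. The lower line $\ell\ge0$ gives the hat $e^{-\ell}$, and $e^{-\ell}-e^{-V}\le V-\ell$. The excess area on the block is thus at most
$$\sum_{i=1}^J(s_i-s_{i-1})\,(t/J)^2\le3t\,(\log J)/J^2.$$
The rest of $[0,y]$ has length at most $yJ^{-3}$ and receives the hat $1$. Altogether $O(J\log J)$ evaluations leave an excess of $O(J^{-2}\log^2J)$. This proves (14) for $\mathcal L$.

### 5.2 Adaptive Hats for $\mathcal A$

Use trials only. After $k$ evaluations, let $h_k$ and $L_k$ be the pointwise maximum and minimum of the consistent members of $\mathcal A$. Since $\mathcal A$ is compact in the uniform norm, these extremes are attained and depend measurably on the data.

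Put $N=n+1$. On the event $M\ge N$, the first $N$ evaluation points have a joint density with respect to $w^N$ which is at most
$$z^{-N}\prod_{k=0}^{n}(h_k-L_k)(x_{k+1}).$$

Fix $x_1,\dots,x_N$. Let $g_k$ be the difference of two consistent functions which attain $h_k$ and $L_k$ at $x_{k+1}$. It vanishes at $x_1,\dots,x_k$. Hence the matrix $(g_k(x_{j+1}))_{k,j=0}^n$ is triangular, and its determinant is the product above.

Expand the $g_k$ in Chebyshev series. By (F2) and the Cauchy–Binet formula, the determinant is at most
$$(N!)^2\,4^N\sum_{0\le l_0<\dots<l_n}\rho^{-l_0-\dots-l_n}\le(N!)^2\,C^N\rho^{-n(n+1)/2}.$$
Consequently
$$\tau_n^R\le\rho^{-n^2/2+O(n\log n)}. \tag{16}$$

### 5.3 Limits of All Hats

Put $c_0=(1+z)/2$ and $\delta_0=(1-z)/2$. Run any rejection method for $\mathcal W$ or $\mathcal A$ on $f\equiv c_0$.

Suppose that after any $k$ evaluations every valid hat has $wh\ge c_0+\gamma_k$, where $0<\gamma_k\le1$. Then the next round ends without delivery with conditional probability at least $\gamma_k/(c_0+\gamma_k)\ge\gamma_k/2$. Each such round costs one evaluation, so
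$$P(M>n)\ge\prod_{k=0}^n(\gamma_k/2). \tag{17}$$

*Class $\mathcal W$.* For a small $c$, the points $x$ at distance at least $t=c(k+1)^{-1/d}$ from all $k$ nodes fill at least half of the cube. At such an $x$, add to $f$ a smooth bump of radius $t$ and height $c\,t^{s-d/r}$. The result lies in $\mathcal W$ and is consistent with the data, so $h(x)\ge c_0+c\,t^{s-d/r}$. We may therefore take $\gamma_k=c(k+1)^{-(s/d-1/r)}$.

*Class $\mathcal A$.* Let $P$ be the real polynomial of degree $k$ which vanishes at the nodes, scaled to $\max_{[-1,1]}|P|=1$. By (F3), both functions $c_0\pm\delta_0\rho^{-k}P$ are consistent members of $\mathcal A$. Hence $h\ge c_0+\delta_0\rho^{-k}|P|$, and by (3) we may take $\gamma_k=c\,\rho^{-k}(k+1)^{-2b}$.

Inserting these values in (17) gives
$$\log\tau_n^R\ge-\alpha_R\,n\log n-O(n)\ \text{ for }\mathcal W,\qquad
\tau_n^R\ge\rho^{-n^2/2-O(n\log n)}\ \text{ for }\mathcal A. \tag{18}$$

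## 6 Lower Bounds for All Samplers

In this section $N=n+1$. We find an operator of order $N$ which annihilates the output of every sampler with $M\le n$, but does not annihilate $1/Z$.

### 6.1 The Classes $\mathcal U,\mathcal L,\mathcal S,\mathcal W$

Here the operator is a finite difference. The argument uses the parity obstruction familiar from the polynomial method for decision trees [16].

**Lemma 2** *Suppose that $\mathcal F$ contains $f_\sigma=f_*+\sum_{i=1}^N\sigma_i\psi_i$ for all $\sigma\in\{0,1\}^N$. Let the $\psi_i\ge0$ have disjoint closed supports, all disjoint from a set $E$. Put $\delta_i=w\psi_i$ and $Z_1=wf_*+\sum_i\delta_i$. Then*
$$\varepsilon_n\ge\frac{\int_Ef_*\,dw}{Z_1}\;N!\,\prod_{i=1}^N\frac{\delta_i}{2Z_1}.$$

*Proof.* Fix the seed of a sampler with $M\le n$. Its run on $f_\sigma$ misses at least one support. Flip $\sigma_i$ for the first support that is missed. This leaves the run unchanged, so it defines an involution of $\{0,1\}^N$ which preserves the output and changes the parity of $|\sigma|$. Averaging over the seed gives
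$$\sum_\sigma(-1)^{|\sigma|}P_\sigma(X\in E)=0.$$
On the other hand, $\pi_{f_\sigma}(E)=\int_Ef_*\,dw\big/wf_\sigma$, and
$$\sum_\sigma\frac{(-1)^{|\sigma|}}{wf_\sigma}
=\int_0^{\delta_1}\!\!\cdots\!\int_0^{\delta_N}\frac{N!\;dy_N\cdots dy_1}{(wf_*+\sum_iy_i)^{N+1}}
\ge\frac{N!\prod_i\delta_i}{Z_1^{N+1}}.$$
Hence one of the $2^N$ errors $|P_\sigma(X\in E)-\pi_{f_\sigma}(E)|$ is at least as large as stated. ∎

Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,1)^d$, where $d=1$ for $\mathcal U$ and $\mathcal L$. Put $J=2\lceil N^{1/d}\rceil$. Place $N$ translates of $cJ^{-s}\psi(Jx)$ with disjoint supports in $(0,\frac12)^d$, and let $E=\{x\in\Omega:x_1>\frac12\}$. Each translate is switched on or off in the following way.

- For $\mathcal U$, take $s=1$ and add the translates to $1-|x|/2$.
- For $\mathcal L$, take $s=2$ and subtract them from $V=x^2/2$, where $f=e^{-V}$.
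- For $\mathcal S$, take $s=2$ and subtract them from $V=(1+\kappa)|x|^2/4$.
- For $\mathcal W$, take the given $s$ and add them to $c_0$.

The perturbations have derivatives of size $O(c)$ up to order $s$, and they vanish near the origin. For small $c$, all $2^N$ functions therefore lie in the class. They have the form required in Lemma 2, with $\delta_i\ge cN^{-1-\alpha}$. Both $Z_1$ and $\int_Ef_*\,dw$ lie between positive constants. Since $N!\ge(N/e)^N$,
$$\varepsilon_n\ge(cN^{-\alpha})^N. \tag{19}$$

**Remark.** The proof is unchanged if an evaluation also returns derivatives of $f$. For $\mathcal S$ one may also use perturbations which depend on $x_1$ alone. This gives $\varepsilon_n\ge(cN^{-2})^N$ with $c$ depending only on $\kappa$, uniformly in the dimension.

### 6.2 The Class $\mathcal A$

Analytic functions cannot be perturbed locally, and a single exact value can identify a member of a finite analytic family. We therefore use a continuous family, indexed by real $N\times N$ matrices $A$:
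$$f_A=f_*+\sum_{i,j=0}^nA_{ij}\,T_iT_j. \tag{20}$$
An evaluation reveals the inner product of $A$ with a matrix of rank one. The appropriate operator is Cayley's
$$\mathcal D=\det\big(\partial/\partial A_{ij}\big)_{i,j=0}^n.$$

It is classical that functions of a few fixed linear forms are annihilated by suitable differential operators; see Diaconis & Shahshahani [10]. The next lemma, proved in the appendix, allows the forms to be chosen adaptively.

**Lemma 3** *Let $\varphi$ be a smooth function of $A$ with compact support on which $f_A\in\mathcal A$. Let $\Phi$ be bounded and measurable. Then every sampler with $M\le n$ satisfies*
$$\int E_{f_A}[\Phi(X)]\;\mathcal D\varphi(A)\,dA=0.$$

Let $\Phi$ be the orthogonal polynomial of degree $2n+1$ for $w$, scaled to $\max_{[-1,1]}|\Phi|=1$. In (20) take
$$f_*=c_0+\tfrac12\delta_0\,\rho^{-2n-1}\Phi,\qquad
|A_{ij}|\le\theta_{ij}:=\frac{\delta_0}{2N^2}\,\rho^{-i-j}.$$
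By (F3), $|f_A-c_0|\le\delta_0$ in $E_\rho$, so $f_A\in\mathcal A$.

Let $\Gamma_{ij}=w(T_iT_j)$. Since $\Phi$ is orthogonal to every $T_iT_j$,
$$\mu(A):=\pi_{f_A}\Phi=\frac{\Lambda}{Z(A)},\qquad
Z(A)=c_0+\sum_{i,j}A_{ij}\Gamma_{ij},\qquad
\Lambda=\tfrac12\delta_0\,\rho^{-2n-1}\,w(\Phi^2).$$
Thus $\mu$ is a function of one linear form in $A$, and
$$\mathcal D\mu=(-1)^N\,N!\,\Lambda\,\det\Gamma\;Z(A)^{-N-1}. \tag{21}$$

Fix a smooth probability density $\chi$ on $\mathbb R$ with support in $[-1,1]$, and put
$$\varphi(A)=\prod_{i,j}\theta_{ij}^{-1}\chi(A_{ij}/\theta_{ij}).$$
Each of the $N!$ terms of $\mathcal D$ differentiates once in every row and once in every column. Therefore
$$\int|\mathcal D\varphi|\,dA\le N!\,(CN^2)^N\rho^{n(n+1)}. \tag{22}$$

Consider a sampler with $M\le n$ and error at most $\varepsilon$ on $\mathcal A$. Then $|E_{f_A}\Phi(X)-\mu(A)|\le2\varepsilon$. Using (21), $Z(A)\le1$, integration by parts and Lemma 3, we obtain
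$$N!\,\Lambda\det\Gamma\le\Big|\int\varphi\,\mathcal D\mu\,dA\Big|
=\Big|\int\mu\,\mathcal D\varphi\,dA\Big|\le2\varepsilon\int|\mathcal D\varphi|\,dA. \tag{23}$$

It remains to bound the left side. By (3), $\Lambda\ge e^{-O(n)}$. The Gram determinant $\det\Gamma$ is the product of the squared $L_2(w)$ distances of $T_i$ from the polynomials of lower degree. By Chebyshev's extremal property, a polynomial of degree $i$ with the leading coefficient of $T_i$ has maximum modulus at least $1$ on $[-1,1]$. Hence (3) gives
$$\det\Gamma\ge\prod_{i=0}^nc\,(i+1)^{-4b}\ge e^{-O(n\log n)}.$$
Now (22) and (23) yield
$$\varepsilon_n\ge\rho^{-n^2-O(n\log n)}. \tag{24}$$

**Proof of Theorem 1.** In part (i), the lower bound for $\varepsilon_n$ is (19). The upper bounds are (13) and (15), combined with (1). The lower bound for $\tau_n^R$ is (18) for $\mathcal W$, and follows from (1) and (19) for the other three classes. Part (ii) follows from (1), (12), (24), (16) and (18). ∎

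## 7 Appendix

**Proof of Lemma 1**

*Class $\mathcal A$.* If $\nu$ is supported on at most $k$ points, take $Q=\nu$. Otherwise let $Q$ be the $k$-point Gauss rule of $\nu$. It is a probability measure on $[-1,1]$ and is exact up to degree $2k-1$. By (F2),
$$|\nu f-Qf|\le8\rho^{-(2k-1)}/(\rho-1).$$

*Class $\mathcal W$.* We use the partition of Birman & Solomyak [2]. Put $a=s/d-1/r>0$, and let $j\ge1$ be an integer. Starting from the unit cube, split a dyadic cube $\Delta$ into $2^d$ disjoint children whenever
$$\nu(\Delta)\,|\Delta|^a>j^{-1-a}.$$
At level $l$ at most $\min(2^{ld},\,j^{1+a}2^{-lda})$ cubes are split. The sum over $l$ is $O(j)$, so the process ends with a partition into $O(j)$ cubes.

By Carathéodory's theorem, the restriction of $\nu$ to each cube can be replaced by a nonnegative measure with $O(1)$ atoms in the closed cube and the same moments of degree $<s$. The sum $Q$ of these measures is a probability measure with $O(j)$ atoms. By (F1) and Hölder's inequality,
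$$|\nu f-Qf|\le C\sum_\Delta\nu(\Delta)\,|\Delta|^a\,|f|_\Delta\le C\,j^{-1-a}\,j^{1-1/r}=C\,j^{-s/d}.$$
For large $k$, take $j=\lfloor ck\rfloor$. The remaining values of $k$ are covered by enlarging $C$, since any one-point rule has error at most $1$. ∎

**Proof of Lemma 3**

By Fubini's theorem we may fix the seed. Let $F(A)$ be the value of $\Phi(X)$ in the run on $f_A$. Outside the support of $\varphi$ put $F=0$.

Consider an initial segment of a run, with points $x_1,\dots,x_k$ and values $y_1,\dots,y_k$, where $k\le n$. The matrices consistent with it form an affine subspace
$$H=\{A:\ f_A(x_j)=y_j,\ 1\le j\le k\}.$$
It is a translate of $S^\perp$, where $S$ is spanned by the $k$ matrices $\big(T_i(x_j)\,T_l(x_j)\big)_{i,l}$ of rank one. We show by backward induction on $k$ that
$$\int_HF\,\mathcal D\varphi=0, \tag{25}$$
where the integral is taken with respect to Lebesgue measure on $H$. This is trivial if $H$ misses the support of $\varphi$. Otherwise there are two cases.

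(a) *The sampler stops after this segment.* This is always so for $k=n$. Then $F$ is constant on the part of $H$ in the support of $\varphi$.

Every matrix in $S$ has rank at most $n<N$, so the polynomial $\det$ vanishes on $S$. In orthonormal coordinates adapted to $S\oplus S^\perp$, every monomial of $\det$ therefore contains a coordinate of $S^\perp$. It follows that
$$\mathcal D\varphi=\sum_v\partial_v\varphi_v,$$
where $v$ runs through a basis of $S^\perp$ and each $\varphi_v$ is smooth with compact support. The directions $v$ are parallel to $H$. Hence $\int_H\mathcal D\varphi=0$, which gives (25).

(b) *The sampler continues.* The next point $x_{k+1}$ is determined by the segment, and $A\mapsto f_A(x_{k+1})$ is affine on $H$. If this map is constant, then $H$ also belongs to a segment of length $k+1$, and the induction hypothesis applies. If not, its level sets are parallel hyperplanes in $H$. Each of them either misses the support of $\varphi$ or belongs to a segment of length $k+1$. The integral over each hyperplane is therefore zero, and Fubini's theorem gives (25).

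For $k=0$, (25) is the assertion. ∎
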